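\documentclass[12pt]{amsart}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{expl}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\FF}{{\mathbb F}}
\newcommand{\fn}{\widehat f_n}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf A CONVOLUTION THEOREM FOR}
\centerline{\large\bf THE GRENANDER ESTIMATOR AT ZERO}
\bigskip

\begin{quotation}
\noindent{\it Abstract:}
We bound the spread of the Grenander estimator at zero from below, at every sample size. For an i.i.d.\ sample from any decreasing density $f_0$, the estimator at zero is distributed as $Z_n/U$, with $U$ uniform and independent of $Z_n$. Hence no density, sample size or deterministic norming gives a law more concentrated than the Woodroofe--Sun limit $1/U$. If $x^{1-\gamma}f_0(x)$ is decreasing for some $\gamma\in(0,1]$, then $U^{-1/\gamma}$ is a factor, and within this class all quantile ratios are smallest at the power law. We also characterize the decreasing densities whose relative error over the whole support is bounded in probability. The main tool is a correlation inequality for lattice paths. Applications are given to the Simes test and to a normal mixture.
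\end{quotation}

\section{Introduction and Main Results}

Suppose that $X_1,\dots,X_n$ are independent, with a common decreasing density $f_0$ on $(0,\infty)$ and distribution function $F_0$. The words ``decreasing'' and ``increasing'' are meant in the weak sense, and $f_0$ is taken to be left-continuous. The estimator $\fn$ of \citet{Gre} is the left slope of the least concave majorant of the empirical distribution function $\FF_n$. In terms of the order statistics,
\begin{equation}\label{eq:max}
\fn(0)\equiv\fn(0+)=\max_{1\le k\le n}\frac{k}{nX_{n:k}} .
\end{equation}

Let $U$ be uniform on $(0,1)$. When $f_0$ is a uniform density, a theorem of \citet{Dan} gives $\fn(0)\eqd f_0(0)/U$ for every $n$. \citet{WS} proved that
\begin{equation}\label{eq:WS}
\fn(0)\to_d f_0(0)/U
\end{equation}
whenever $f_0(0)\equiv f_0(0+)$ is finite. They, and later \citet{KL}, proposed modifications that are consistent at zero under suitable conditions.

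Unbounded densities were treated by \citet{BJPSW}. They assume that, for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:RV}
\lim_{x\downarrow0}F_0(cx)/F_0(x)=c^\gamma,\qquad c>0,
\end{equation}
and show that, with $a_n=F_0^{-1}(1/n)$,
\begin{equation}\label{eq:Y}
na_n\fn(0)\to_d Y_\gamma\equiv\sup_{k\ge1}\frac{k}{T_k^{1/\gamma}} .
\end{equation}
Here $T_1<T_2<\cdots$ are the points of a standard Poisson process, and $Y_1\eqd1/U$; see also \citet{Mas}. They observe that the tail of $Y_\gamma$ gets heavier as $\gamma$ decreases, and they study the relative error $\sup|\fn/f_0-1|$ on the shrinking intervals $(0,ca_n]$.

These results leave open whether $\fn$ might behave better at a finite $n$, or at a density which violates \eqref{eq:RV}. We therefore ask:
\begin{itemize}
\item[\bf Q1:] Can any density, sample size and norming make $\fn(0)$ more concentrated than $1/U$?
\item[\bf Q2:] Without regular variation, do the laws of the $Y_\gamma$ still bound the spread of $\fn(0)$?
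\item[\bf Q3:] For which densities does the relative error stay bounded when $(0,ca_n]$ is enlarged to the whole support?
\end{itemize}

The answer to {\bf Q1} is no, because $1/U$ is always present as an independent factor. For $\gamma\in(0,1]$ consider the hypothesis
\begin{itemize}
\item[$\mathbf D_\gamma$:] $x^{1-\gamma}f_0(x)$ is decreasing on $(0,\infty)$.
\end{itemize}
Every decreasing density satisfies $\mathbf D_1$. The boundary case of $\mathbf D_\gamma$ is the \emph{power law} $F_0(x)=x^\gamma$, $0\le x\le1$.

\begin{thm}\label{thm:factor}
(i) For every decreasing density $f_0$ and every $n\ge1$ there is a positive random variable $Z_n$, independent of $U$, such that
\[
\fn(0)\eqd Z_n/U .
\]
For each $n$, the variable $Z_n$ is degenerate if and only if $f_0$ is a uniform density.

(ii) Let $\gamma\in(0,1]$. A representation $\fn(0)\eqd Z_nU^{-1/\gamma}$ with independent factors exists for every $n$ if and only if $\mathbf D_\gamma$ holds.
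\end{thm}

Thus the law of $\log\fn(0)$ is always the convolution of the standard exponential law with another law.

\begin{cor}\label{cor:factor}
(i) For every decreasing $f_0$, every $n$ and every measurable loss $\ell\ge0$,
\[
\inf_{b>0}E\,\ell\big(b\fn(0)\big)\ge\inf_{b>0}E\,\ell(b/U),
\]
with equality when $f_0$ is uniform. In particular, for all $b>0$ and $\lambda\ge1$,
\[
P\big(b\le\fn(0)\le\lambda b\big)\le1-1/\lambda,
\qquad E\log^2\big(\fn(0)/b\big)\ge1 .
\]
(ii) Let $b_n>0$ be constants, and let $f_0$ be allowed to depend on $n$. If $b_n\fn(0)\to_dY\in(0,\infty)$ along a subsequence, then $Y\eqd Z/U$ with independent factors.

(iii) For $\gamma\in(0,1]$ and $\eta>0$, a representation $Y_\gamma\eqd ZU^{-1/\eta}$ with independent factors exists if and only if $\eta\ge\gamma$.
\end{cor}

For {\bf Q2} we use a measure of spread that does not depend on the norming. Fix $0<p<q<1$. For a positive random variable $Y$ with quantiles $\xi_p(Y)$ and $\xi_q(Y)$, put
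\[
\Delta(Y)=\xi_q(Y)/\xi_p(Y).
\]
Let $Y_{n,\gamma}$ denote $\fn(0)$ under the power law. Every decreasing density has two indices in $[0,1]$,
\[
\gamma_-=\liminf_{x\downarrow0}\frac{xf_0(x)}{F_0(x)},\qquad
\gamma_+=\limsup_{x\downarrow0}\frac{xf_0(x)}{F_0(x)} .
\]

\begin{thm}\label{thm:spread}
(i) Let $\gamma\in(0,1]$. If $F_0(x)/x^\gamma$ is decreasing on $(0,\infty)$, as it is under $\mathbf D_\gamma$, then $\Delta(\fn(0))\ge\Delta(Y_{n,\gamma})$ for every $n$.

(ii) The function $\gamma\mapsto\Delta(Y_\gamma)^\gamma$ is decreasing on $(0,1]$, and
\[
\Big(\frac{1-p}{1-q}\Big)^{1/\gamma}\le\Delta(Y_\gamma)\le\Big(\frac{\log p}{\log q}\Big)^{1/\gamma}.
\]
(iii) For every decreasing density, with the convention $\Delta(Y_0)=\infty$,
\[
\Delta(Y_{\gamma_+})\le\liminf_{n\to\infty}\Delta(\fn(0))
\le\limsup_{n\to\infty}\Delta(\fn(0))\le\Delta(Y_{\gamma_-}).
\]
\end{thm}

Under \eqref{eq:RV} we have $\gamma_-=\gamma_+=\gamma$, so both bounds in (iii) are attained.

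For {\bf Q3}, let
\[
R_n=\sup\{\fn(x)/f_0(x):\ x>0,\ f_0(x)>0\}.
\]
The supremum of $|\fn/f_0-1|$ over the same set lies between $R_n-1$ and $\max(R_n-1,1)$, so it is enough to study $R_n$. Cut the support into $m\ge3$ cells of equal probability, at the points $x_j=F_0^{-1}(j/m)$. For $L\ge1$, count the interior cells across which $f_0$ falls by a factor greater than $L$:
\[
N_m(L)=\#\{1\le j\le m-2:\ f_0(x_j)>Lf_0(x_{j+1})\}.
\]

\begin{thm}\label{thm:ratio}
Let $f_0$ be a decreasing density. Then $R_n=O_p(1)$ if and only if $\sup_mN_m(L)<\infty$ for some $L$. More precisely:

(i) $P(R_n>\lambda)\ge1/\lambda$ for all $n$ and $\lambda\ge1$. Under $\mathbf D_\gamma$, $R_n$ is stochastically at least as large as under the power law.

(ii) If $N\equiv\sup_mN_m(L)<\infty$, then for all $n$ and $\lambda\ge1$,
\[
P(R_n>\lambda)\le 8(2N+3)L^2/\lambda .
\]
(iii) If $\sup_mN_m(L)=\infty$ for every $L$, then $R_n\to_p\infty$ along a subsequence.
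\end{thm}

So either the tail of $R_n$ has exact order $1/\lambda$, uniformly in $n$, or $R_n$ is not tight.

\begin{rem}
These are lower bounds for the Grenander estimator, not for arbitrary estimators. The closest earlier statements known to us are Daniels' identity and two kinds of tail bound. One is $P(\fn(0)>x)\le f_0(0)/x$ for bounded densities; see the proof of Lemma 3 in \citet{Soh}. The other is the pair of stochastic bounds on $Y_\gamma$ in Remark 1.6 of \citet{BJPSW}. Neither yields a factorization or an ordering of quantile ratios. The uniform error bounds of \citet{DKL} and \citet{YB} concern regular bounded densities and exclude neighborhoods of the endpoints.
\end{rem}

The theorems are proved in Appendix A. The first two rest on results for weighted order statistics, which we establish in Section~\ref{sec:order}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:mix} treats mixtures. The classical results that we use are stated in Appendix B.

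\section{Weighted order statistics}\label{sec:order}

By Khinchine's theorem, the factorization in Theorem~\ref{thm:factor}(i) says that $\min_kX_{n:k}/k$ has a decreasing density. This is not inherited from the individual terms: for a uniform sample, $X_{n:k}$ has a decreasing density only when $k=1$. We prove a more general statement, which does not require independence.

\begin{thm}\label{thm:min}
Let $0=c_0<c_1<\dots<c_n$, with $c_k-c_{k-1}$ decreasing in $k$. Suppose that $(X_1,\dots,X_n)$ has a density $g$ on $(0,\infty)^n$ which is decreasing in each coordinate. Then $S=\min_kX_{n:k}/c_k$ has a decreasing density.
\end{thm}

The proof uses a lemma on lattice paths. For an integer $b\ge2$, let $\mathcal P_b$ be the finite set of integer sequences $H=(H_0,\dots,H_b)$ such that $H_0=0$, $H_b=2$, and
\[
H_k\ge1,\qquad m_k(H)\equiv1+H_{k-1}-H_k\ge0\qquad(1\le k\le b).
\]
Order $\mathcal P_b$ pointwise. Every such path has $H_1=1$, so we may define
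\[
a(H)=\max\{k:H_k=1\},\qquad \nu(H)=\prod_{k=1}^b\frac1{m_k(H)!}.
\]

\begin{lem}\label{lem:path}
For every decreasing function $\psi$ on $\mathcal P_b$,
\[
\sum_{H\in\mathcal P_b}\nu(H)\,\big(2a(H)-b\big)\,\psi(H)\ge0 .
\]
\end{lem}

\begin{proof}
We first show that the sum vanishes when $\psi\equiv1$, by a cyclic rearrangement in the manner of \citet{DM}. Given $H$, write $a=a(H)$ and exchange the pieces of the path before and after time $a$:
\[
H^*_k=H_{a+k}-1\quad(0\le k\le b-a),\qquad H^*_{b-a+k}=1+H_k\quad(0\le k\le a).
\]
Since $H_k\ge2$ for $k>a$, we have $H^*\in\mathcal P_b$. Moreover $a(H^*)=b-a$ and $H^{**}=H$. The numbers $m_k$ are only permuted, so $\nu(H^*)=\nu(H)$. Hence $\sum\nu(H)(2a(H)-b)=0$.

The set $\mathcal P_b$ is closed under pointwise maxima and minima, so it is a distributive lattice. For each $k$, the numbers $m_k(H\vee H')$ and $m_k(H\wedge H')$ lie between $m_k(H)$ and $m_k(H')$, and the two pairs have the same sum. As $m\mapsto\log m!$ is convex,
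\[
\nu(H\vee H')\,\nu(H\wedge H')\ge\nu(H)\,\nu(H').
\]
Finally, $a(\cdot)$ is decreasing, since $H\le H'$ and $H'_k=1$ force $H_k=1$. The FKG inequality, applied to $2a(\cdot)-b$ and $\psi$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
We may assume that $n\ge2$. Let
\[
A=\big\{x\in(0,\infty)^n:\ \#\{i:x_i\le c_k\}\le k-1\text{ for }1\le k\le n\big\}.
\]
Then $P(S>s)=J(s)\equiv\int_{sA}g$, and $J(0+)=1$. It suffices to prove that $J$ is convex on $(0,\infty)$ for every nonnegative, integrable, coordinatewise decreasing $g$.

\emph{Step 1: reductions.}
The set $A$ is symmetric, so we may symmetrize $g$. Convexity of $J$ is preserved under $L_1$ limits of $g$. We may therefore replace $g$ by $\min(g,M)1_{(0,M)^n}$, and then by $\int g(x+\epsilon z)\rho(z)\,dz$, where $\rho$ is a smooth symmetric density with compact support in $(0,1)^n$. Both operations preserve symmetry and monotonicity. So assume that $g$ is symmetric, is smooth on $[0,\infty)^n$, and has bounded support. The function
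\begin{align*}
\Psi(s_1,\dots,s_n)&=\int1_A(x_1/s_1,\dots,x_n/s_n)\,g(x)\,dx\\
&=s_1\cdots s_n\int_Ag(s_1x_1,\dots,s_nx_n)\,dx
\end{align*}
is then smooth and symmetric, and $J(s)=\Psi(s,\dots,s)$. After rescaling $g$, we need only show that
\[
J''(1)=n\,\partial_1^2\Psi(\mathbf 1)+n(n-1)\,\partial_1\partial_2\Psi(\mathbf 1)\ge0,
\qquad \mathbf 1=(1,\dots,1).
\]
Each section of $A$ in the first coordinate is empty or a half-line $(d,\infty)$. The map $s_1\mapsto\int_{s_1d}^\infty g\,dx_1$ is convex because $g$ is decreasing. Hence $\partial_1^2\Psi\ge0$.

\emph{Step 2: the mixed derivative.}
For $y\in(0,\infty)^{n-2}$ put
\[
H_k=k-\#\{i:y_i\le c_k\},\qquad0\le k\le n .
\]
Then $(z_1,z_2,y)\in A$ if and only if $\#\{i\le2:z_i\le c_k\}\le H_k-1$ for all $k\ge1$. This is impossible unless $H_k\ge1$ for all $k\ge1$, in which case we call $y$ admissible.

For admissible $y$ we have $H_1=1$, $H_n\ge2$ and $H_{k+1}\le H_k+1$. So
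\[
a=\max\{k:H_k=1\}\quad\text{and}\quad b=\max\{k:H_k=2\}
\]
exist and satisfy $1\le a<b\le n$. The section of $A$ at $y$ is the set where $\min(z_1,z_2)>c_a$ and $\max(z_1,z_2)>c_b$. Its indicator is
\[
1\{z_1>c_a,z_2>c_b\}+1\{z_1>c_b,z_2>c_a\}-1\{z_1>c_b,z_2>c_b\}.
\]
Differentiating under the integral sign, we obtain
\begin{align}
\partial_1\partial_2\Psi(\mathbf 1)
&=\int\big\{2c_ac_b\,g(c_a,c_b,y)-c_b^2\,g(c_b,c_b,y)\big\}\,dy\notag\\
&\ge\int\frac{c_b^2}{b}\,(2a-b)\,g(c_b,c_b,y)\,dy .\label{eq:mixed}
\end{align}
Both integrals are over the admissible $y$, and $a,b$ depend on $y$. The inequality uses the monotonicity of $g$ and the bound $c_a\ge ac_b/b$, which follows from the concavity of $(c_k)$.

\emph{Step 3: summing over paths.}
Fix a value of $b$. The admissible $y$ with this value are those for which $(H_0,\dots,H_b)\in\mathcal P_b$ and $H_k\ge3$ for all $k>b$. Exactly $b-2$ coordinates of such a $y$ lie in $(0,c_b]$. Fix which coordinates these are, call them $w$, and fix the values $y'$ of the others. The conditions for $k>b$ involve only $y'$. Hence it suffices to show that
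\begin{equation}\label{eq:box}
\int_{(0,c_b]^{b-2}}1\{H\in\mathcal P_b\}\,\big(2a(H)-b\big)\,\varphi(w)\,dw\ge0 ,
\end{equation}
where $H=(H_0,\dots,H_b)$, and $\varphi(w)=g(c_b,c_b,w,y')$ is nonnegative, symmetric and decreasing. For $b=2$ we have $2a-b=0$, so let $b\ge3$.

A given path $H\in\mathcal P_b$ arises exactly when $m_k(H)$ coordinates of $w$ lie in $(c_{k-1},c_k]$ for each $k$. These $w$ fill $(b-2)!\,\nu(H)$ disjoint boxes. Each box is a coordinate permutation of
\[
B(H)=\prod_{i=1}^{b-2}(c_{k_i-1},c_{k_i}],\qquad k_i=\min\{k:k-H_k\ge i\}.
\]
Every $k_i$ is an increasing function of $H$. Raising $k_i$ moves one side of the box to the right and, by concavity of $(c_k)$, does not lengthen it. Therefore $\psi(H)=\int_{B(H)}\varphi$ is decreasing in $H$. The left side of \eqref{eq:box} equals $(b-2)!\sum\nu(H)(2a(H)-b)\psi(H)$, which is nonnegative by Lemma~\ref{lem:path}. So the right side of \eqref{eq:mixed} is nonnegative.
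\end{proof}

Our second tool compares different weights. Let $U_{n:1}<\dots<U_{n:n}$ be uniform order statistics, and for $\beta\in(0,\infty)^n$ let
\[
W_\beta=\max_k\beta_k/U_{n:k}.
\]
This variable has no atoms and its support is an interval, so its quantiles are unique. The next result orders the variables $\log W_\beta$ by dispersion, in the sense of \citet{LT}. The proof is a sign-change argument of the kind developed in \citet{Kar}.

\begin{prop}\label{prop:disp}
If $\beta_k/\beta'_k$ is decreasing in $k$, then $\Delta(W_\beta)\ge\Delta(W_{\beta'})$.
\end{prop}

\begin{proof}
For $t>0$ let $G_k(t)=P(U_{k:j}>t\beta_j\text{ for }1\le j\le k)$, with $G_0=1$. Define $G'_k$ in the same way from $\beta'$. Conditioning on $U_{k:k}=t/v$ gives
\[
G_k(t)=kt^k\int_t^\infty v^{-k-1}\,1\{v\beta_k<1\}\,G_{k-1}(v)\,dv .
\]
So $d_k=G_k-G_k'$ satisfies $d_k(t)=kt^k\int_t^\infty v^{-k-1}\phi_k(v)\,dv$, where
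\[
\phi_k(v)=1\{v\beta_k<1\}G_{k-1}(v)-1\{v\beta'_k<1\}G'_{k-1}(v).
\]
We claim that
\begin{equation}\label{eq:sign}
d_k(t_0)<0\quad\text{implies}\quad d_k(t)<0\text{ for all }0<t\le t_0 .
\end{equation}
This is trivial for $k=0$. For $k\ge1$ it is enough to show that $d_k(t_0)<0$ implies $\phi_k\le0$ on $(0,t_0]$.

If $\beta_k\ge\beta_k'$, then $\beta_j\ge\beta'_j$ for all $j\le k$, and $\phi_k\le0$ everywhere. If $\beta_k<\beta'_k$, then $\phi_k=d_{k-1}$ on $(0,1/\beta'_k)$ and $\phi_k\ge0$ elsewhere. In that case $d_k(t_0)<0$ forces $d_{k-1}(v)<0$ for some $v\in(t_0,1/\beta'_k)$. By induction, $\phi_k=d_{k-1}<0$ on $(0,t_0]$. This proves \eqref{eq:sign}.

Now rescale $\beta'$ so that $W_\beta$ and $W_{\beta'}$ have the same $p$-quantile $1/t_0$. For $\kappa<1$ we have $G_n(t_0)<G_n'(\kappa t_0)$. Apply \eqref{eq:sign} to the pair $\beta,\kappa\beta'$ and let $\kappa\uparrow1$. This gives $G_n\le G_n'$ on $(0,t_0]$. Equivalently, $P(W_\beta\le x)\le P(W_{\beta'}\le x)$ for $x\ge1/t_0$. Hence $\xi_q(W_\beta)\ge\xi_q(W_{\beta'})$.
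\end{proof}

\section{Some Examples}\label{sec:ex}

Here and in Appendix A we write $Q=F_0^{-1}$ and $\sigma(u)=1/f_0(Q(u))$ for $0<u<1$, and we set $\sigma(u)=0$ for $u\le0$. The function $\sigma$ is increasing, and $Q(u)=\int_0^u\sigma$. An index $j$ is counted by $N_m(L)$ when $\sigma((j+1)/m)>L\sigma(j/m)$.

\begin{expl}
The weights $c_k=k$ of the Grenander estimator are at the edge of Theorem~\ref{thm:min}. For two independent uniform variables,
\[
P(S>s)=1-2c_1s+c_2(2c_1-c_2)s^2,\qquad s\le1/c_2 .
\]
So the conclusion fails for $c_k=k^\theta$ whenever $\theta>1$.
\end{expl}

\begin{expl}
For $0<\gamma<1$, \citet{BJPSW} simulate from densities proportional to $x^{\gamma-1}(1-x)_+$ and to
\[
\int_x^\infty y^{\gamma-2}e^{-y}\,dy=x^{\gamma-1}\int_1^\infty v^{\gamma-2}e^{-xv}\,dv .
\]
Both satisfy $\mathbf D_\gamma$. For both, therefore, $\fn(0)$ has the factor $U^{-1/\gamma}$ at every sample size.
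\end{expl}

\begin{expl}\label{ex:good}
Suppose that $\sigma(2u)/\sigma(u)$ and $\sigma(1-u)/\sigma(1-2u)$ stay bounded as $u\downarrow0$. For $1\le j\le m-2$, the points $u=j/m$ and $u'=(j+1)/m$ satisfy $u'\le2u$ and $1-u\le2(1-u')$. Hence, for large $L$, $N_m(L)=0$ for all $m$, and $R_n=O_p(1)$.

The first ratio is bounded if $\gamma_->0$, and so in particular under \eqref{eq:RV}. Indeed, $1\le u\sigma(u)/Q(u)\le K$ near zero for some $K$, which gives $Q(2u)\le2^KQ(u)$ and $\sigma(2u)\le K2^K\sigma(u)$. The second ratio is bounded for exponential and Pareto right tails, and whenever $f_0$ is bounded away from zero on its support.
\end{expl}

\begin{expl}
If $F_0(x)=1/\log(1/x)$ near zero, then $\sigma(u)=u^{-2}e^{-1/u}$ near zero. For each fixed $j$, the ratio $\sigma((j+1)/m)/\sigma(j/m)$ tends to infinity with $m$. So $R_n$ is not tight.

Boundedness of $f_0$ does not rule this out. Suppose that the jump ratios $f_0(x)/f_0(x+)$ are unbounded in the interior of the support. Then infinitely many jumps have ratio above $L$, and again $N_m(L)\to\infty$ for every $L$.
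\end{expl}

\begin{rem}
If $f_0(0)=\infty$, then $\fn(x)/f_0(x)\to0$ as $x\downarrow0$. The relative error on any interval $(0,c_n]$ is then at least one. In the arXiv version of \citet{BJPSW}, Theorem 1.1(ii) with $\gamma=1$ and Corollary 1.3(iii) give the limit $Y_1-1$, which is less than one with probability $1/2$. Those two statements therefore need modification when $f_0$ is unbounded. We do not use them.
\end{rem}

\section{Application to Mixtures}\label{sec:mix}

\subsection{The Simes test}
For $p$-values $P_1,\dots,P_n$, the test of \citet{Sim} rejects the global null hypothesis at level $\alpha$ when $\min_knP_{n:k}/k\le\alpha$. By \eqref{eq:max}, this statistic is the reciprocal of the Grenander estimator at zero. Theorem~\ref{thm:min} with $c_k=k/n$ gives the following.

\begin{cor}
Suppose that the $p$-values are independent and that each has a decreasing density, not necessarily the same one. Then the Simes statistic has a decreasing density, and the power of the Simes test is a concave function of $\alpha$.
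\end{cor}

This covers independent one-sided normal tests with any configuration of nonnegative means. A decreasing $p$-value density is also the shape assumption behind local false discovery rate methods such as that of \citet{SXF}. The corollary shows that it is preserved when groups of independent $p$-values are first merged by the Simes rule.

\subsection{Distance from the limit law}
Let $\bar\Phi$ be the standard normal survival function, and fix $\epsilon\in(0,1)$ and $\mu>0$. On the $p$-value scale, the normal mixture of \citet{DJ} is
\[
F_0(x)=(1-\epsilon)x+\epsilon\bar\Phi(z-\mu),\qquad x=\bar\Phi(z).
\]
\citet{BJPSW} show that \eqref{eq:RV} holds here with $\gamma=1$, so the limit in \eqref{eq:Y} is $1/U$. By Example~\ref{ex:good}, the relative error on all of $(0,1)$ is bounded in probability. However, no choice of norming constants makes the convergence to $1/U$ fast.

\begin{prop}
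For this mixture,
\[
\liminf_{n\to\infty}\ \sqrt{\log n}\ \inf_{b>0}\ \sup_x\big|P(b\fn(0)\le x)-P(1/U\le x)\big|\ \ge\ \mu/7 .
\]
\end{prop}

\begin{proof}
We have $f_0(x)=1-\epsilon+\epsilon e^{\mu z-\mu^2/2}$. As $x\downarrow0$, Mills' ratio gives $z\sim\sqrt{2\log(1/x)}$ and
\[
\bar\Phi(z-\mu)/\bar\Phi(z)=e^{\mu z-\mu^2/2}\big(1+\mu/z+O(z^{-2})\big).
\]
It follows that
\begin{equation}\label{eq:index}
xf_0(x)/F_0(x)=1-\mu/z+O(z^{-2}).
\end{equation}
In particular $F_0(x)=x^{1+o(1)}$.

Take $p=1/4$ and $q=3/4$, and let $\xi_p,\xi_q$ be the quantiles of $\fn(0)$. Since $\fn(0)\ge\FF_n(x)/x$ for all $x$ and $f_0$ is unbounded, $\xi_p\to\infty$. By concavity, $F_0(k/(nx))\le kF_0(1/(nx))$. Daniels' theorem then gives $P(\fn(0)>x)\le nF_0(1/(nx))$, so $\xi_q=n^{o(1)}$. By \eqref{eq:index}, on the interval $[1/(n\xi_q),1/\xi_p]$ we have
\[
xf_0(x)/F_0(x)\le\gamma_n=1-\frac{\mu+o(1)}{\sqrt{2\log n}} .
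\]
Thus $F_0(x)/x^{\gamma_n}$ is decreasing there. Lemma~\ref{lem:local} and \eqref{eq:order} below give $\xi_q/\xi_p\ge3^{1/\gamma_n}$.

Suppose that for some $b$ the supremum in the statement equals $d<1/4$. Then $1/(b\xi_p)\le3/4+d$ and $1/(b\xi_q)\ge1/4-d$. Hence
\[
\frac{\log3}{\gamma_n}\le\log\frac{3+4d}{1-4d}=\log3+\frac{16}3\,d+O(d^2).
\]
The result follows because $3\log3/(16\sqrt2)>1/7$.
\end{proof}

We do not claim that this order is exact.

\setcounter{section}{5}\setcounter{thm}{0}\setcounter{equation}{0}
\section*{Appendix A: Proofs for Section 1}

Throughout, $X_i=Q(U_i)$ with $U_1,\dots,U_n$ independent and uniform, and $U_{n:0}=0$.

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
The density of $X_1^\gamma$ at the point $x^\gamma$ is $x^{1-\gamma}f_0(x)/\gamma$. It is decreasing exactly when $\mathbf D_\gamma$ holds. In that case Theorem~\ref{thm:min}, with $c_k=(k/n)^\gamma$, shows that
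\[
\fn(0)^{-\gamma}=\min_kX_{n:k}^\gamma/c_k
\]
has a decreasing density. By Khinchine's theorem this is equivalent to the representation in (ii). The converse in (ii) follows by taking $n=1$. The case $\gamma=1$ gives the representation in (i).

By the uniqueness in Khinchine's theorem, $Z_n$ in (i) is degenerate if and only if $1/\fn(0)$ is uniform on some interval $(0,\theta)$. By Daniels' theorem this holds when $f_0$ is uniform. Conversely, suppose that it holds, and note that
\[
X_{n:1}\le1/\fn(0)\le nX_{n:1}.
\]
The first inequality gives $F_0(\theta)=1$. The second gives $1-(1-F_0(s/n))^n\le s/\theta$, and letting $s\downarrow0$ yields $f_0(0)\le1/\theta$. So $f_0$ is uniform on $(0,\theta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factor}]
For (i), condition on $Z_n$. The two special cases follow from $\sup_bP(b\le1/U\le\lambda b)=1-1/\lambda$ and $\mathrm{Var}(\log U)=1$.

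Concavity of distribution functions on $(0,\infty)$ is preserved under weak limits. With Khinchine's theorem, this proves (ii).

The same fact, applied to \eqref{eq:Y} for the power law, shows that $Y_\gamma^{-\gamma}$ has a concave distribution function $G$. If $\eta\ge\gamma$, then $Y_\gamma^{-\eta}$ has the concave distribution function $G(s^{\gamma/\eta})$, and the representation in (iii) exists. On the other hand, that representation forces $EY_\gamma^\eta=\infty$. This is impossible for $\eta<\gamma$, because $Y_\gamma^\gamma=\sup_kk^\gamma/T_k\le Y_1$.
\end{proof}

These results show that $\fn(0)$ and $Y_\gamma$ have continuous distribution functions and unique quantiles. In particular, \eqref{eq:Y} implies $\Delta(Y_{n,\gamma})\to\Delta(Y_\gamma)$. Before proving Theorem~\ref{thm:spread} we establish a local form of its first part.

\begin{lem}\label{lem:local}
Let $\xi_p,\xi_q$ be the quantiles of $\fn(0)$, and let $\gamma\in(0,1]$. If $F_0(x)/x^\gamma$ is decreasing on $[1/(n\xi_q),1/\xi_p]$, then $\Delta(\fn(0))\ge\Delta(Y_{n,\gamma})$. If it is increasing there, the reverse inequality holds.
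\end{lem}

\begin{proof}
By \eqref{eq:max},
\[
P(\fn(0)\le x)=P\big(U_{n:k}\ge F_0(k/(nx))\text{ for all }k\big).
\]
Put $\beta_k=F_0(k/(n\xi_p))$, $\beta'_k=(k/n)^\gamma$ and $\lambda=\xi_q/\xi_p$. Then $\xi_p(W_\beta)=1$ and $W_{\beta'}\eqd Y_{n,\gamma}^\gamma$.

In the decreasing case, $F_0(k/(n\xi_q))\ge\lambda^{-\gamma}\beta_k$ for all $k$, so $q\le P(W_\beta\le\lambda^\gamma)$. Also, $\beta_k/\beta'_k$ is decreasing. Proposition~\ref{prop:disp} gives
\[
\lambda^\gamma\ge\xi_q(W_\beta)=\Delta(W_\beta)\ge\Delta(W_{\beta'})=\Delta(Y_{n,\gamma})^\gamma .
\]
In the increasing case every inequality is reversed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Part (i) is contained in Lemma~\ref{lem:local}. Its hypothesis follows from $\mathbf D_\gamma$ because
\[
F_0(x)/x^\gamma=\int_0^1(xt)^{1-\gamma}f_0(xt)\,t^{\gamma-1}dt .
\]

For (ii), let $0<\gamma\le\eta\le1$. Apply Proposition~\ref{prop:disp} to the successive weights $1/n$, $(k/n)^\gamma$, $(k/n)^\eta$ and $k/n$. Together with Daniels' theorem, this gives
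\begin{equation}\label{eq:order}
\Delta\Big(\frac1{nU_{n:1}}\Big)\ge\Delta(Y_{n,\gamma})^\gamma\ge\Delta(Y_{n,\eta})^\eta\ge\frac{1-p}{1-q}.
\end{equation}
Now let $n\to\infty$, noting that $\Delta(1/T_1)=\log p/\log q$.

For (iii), we first check that $\gamma\mapsto\Delta(Y_\gamma)$ is continuous on $(0,1]$. The function $\gamma\mapsto Y_\gamma^{-\gamma}=\inf_kT_k/k^\gamma$ is an infimum of continuous decreasing functions, so it is left-continuous. On compact subsets of $(0,1)$, the terms tend to infinity uniformly, almost surely, so there the infimum is a minimum of finitely many continuous functions. Thus $Y_\gamma$ is almost surely continuous in $\gamma$, and its quantiles are continuous too.

If $f_0$ is bounded, then $\gamma_\pm=1$ and (iii) follows from \eqref{eq:WS}. If $f_0$ is unbounded, then $\liminf_n\fn(0)\ge\sup_xF_0(x)/x=\infty$ almost surely. So the interval in Lemma~\ref{lem:local} shrinks to zero.

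If $\gamma_+<\gamma\le1$, or if $\gamma=1$, then $F_0(x)/x^\gamma$ is decreasing near zero. Hence $\liminf\Delta(\fn(0))\ge\Delta(Y_\gamma)$. Let $\gamma\downarrow\gamma_+$, using continuity if $\gamma_+>0$ and part (ii) if $\gamma_+=0$.

If $0<\gamma<\gamma_-$, then $F_0(x)/x^\gamma$ is increasing near zero. Hence $\limsup\Delta(\fn(0))\le\Delta(Y_\gamma)$. Let $\gamma\uparrow\gamma_-$.
\end{proof}

The proof of Theorem~\ref{thm:ratio} starts from a formula that separates the sample from the density. For $0<u<1$ and $h>0$ let
\[
w(u,h)=\int_{u-h}^u\frac{\sigma(v)}{\sigma(u)}\,dv,\qquad
M_i(h)=\#\{j:\ U_i-h<U_j\le U_i\}.
\]

\begin{lem}\label{lem:rep}
Almost surely,
\[
R_n=\max_{i\le n}\rho_i,\qquad\text{where}\quad\rho_i=\inf_{h>0}\frac{M_i(h)}{n\,w(U_i,h)} .
\]
The infimum may be restricted to $h\le U_i$.
\end{lem}

\begin{proof}
The ratio is constant for $h\ge U_i$. Substituting $y=Q(U_i-h)$ gives
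\[
\rho_i=\frac1{f_0(X_i)}\ \inf_{0\le y<X_i}\frac{\FF_n(X_i)-\FF_n(y)}{X_i-y}.
\]
Taking for $y$ the last vertex of the concave majorant before $X_i$ shows that $\rho_i\le\fn(X_i)/f_0(X_i)$. If $X_i$ is itself a vertex, every chord slope in the display is at least $\fn(X_i)$, so equality holds.

Between consecutive vertices $v<v'$, the ratio $\fn/f_0$ is increasing on $(v,v']$. Beyond the last vertex $\fn$ vanishes. So $R_n$ is attained at a vertex, which is an observation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
(i) With $x=Q(u)$,
\[
\frac{\sigma(u)}{u^{1/\gamma-1}}=\frac1{x^{1-\gamma}f_0(x)}\Big(\frac{x^\gamma}{F_0(x)}\Big)^{1/\gamma-1}.
\]
Under $\mathbf D_\gamma$ this is increasing in $u$. Thus $\sigma(v)/\sigma(u)\le(v/u)^{1/\gamma-1}$ for $0<v\le u$, with equality for the power law. (This is a comparison in the convex order of \citet{vZ}.) By Lemma~\ref{lem:rep}, $R_n$ is at least its value under the power law, for the same $U_1,\dots,U_n$. For $\gamma=1$ that value is $\max_kk/(nU_{n:k})\eqd1/U$.

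(ii) Let $E(h)=\{u\in(0,1):\sigma(u)>L^2\sigma(u-h)\}$. These sets increase with $h$, and $E(h)=(0,1)$ for $h\ge1$. We claim that their Lebesgue measure satisfies
\begin{equation}\label{eq:E}
|E(h)|\le Ch,\qquad C=2(2N+3).
\end{equation}
This is trivial for $h>1/3$. Otherwise let $m=\lfloor1/h\rfloor$, so that $h\le1/m\le2h$. Suppose that $E(h)$ meets $((j-1)/m,j/m]$, where $3\le j\le m-1$. Then $\sigma(j/m)>L^2\sigma((j-2)/m)$, so $j-2$ or $j-1$ is counted by $N_m(L)$. Hence $E(h)$ meets at most $2N+3$ of the $m$ cells, which proves \eqref{eq:E}.

Put $t=\lambda/L^2$. We must show that $P(R_n>\lambda)\le4C/t$, and we may assume $t\ge2e$, since otherwise the bound exceeds one. Let $h_j=2^j/(nt)$ for $j\ge0$. Each $U_i$ lies in $E(h_0)$ or in one of the sets $E(h_{j+1})\setminus E(h_j)$.

In the latter case $w(U_i,h_j)\ge h_j/L^2$, so $\rho_i\le\lambda M_i(h_j)/2^j$. Then $\rho_i>\lambda$ requires at least $r=2^j$ of the other points to lie in $(U_i-h_j,U_i)$. Given $U_i$, this has probability at most
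\[
\binom{n-1}{r}h_j^r\le(enh_j/r)^r=(e/t)^r\le2^{-r}.
\]
Summing over $i$ and $j$ and using \eqref{eq:E}, we obtain
\[
P(R_n>\lambda)\le\frac Ct\Big(1+\sum_{j\ge0}2^{j+1}2^{-2^j}\Big)\le\frac{4C}t .
\]

(iii) For an integer $L\ge2$, choose $m$ with $N_m(L)\ge L^2$, and let $n=\lfloor m/L\rfloor$. Then $n\ge L$ and $n\ge m/(2L)$. Let $B$ be the union of the intervals $((j+1)/m,(j+2)/m)$ over the indices $j$ counted by $N_m(L)$. If $u\in B$ and $v\le u-2/m$, then $\sigma(v)\le\sigma(u)/L$. Consequently
\begin{equation}\label{eq:wB}
n\,w(u,h)\le n\Big(\frac2m+\frac hL\Big)\le\frac{2+nh}L,\qquad u\in B .
\end{equation}
Since $n|B|\ge L/2$, the sample misses $B$ with probability at most $e^{-L/2}$. If it does not, let $K$ be the largest $k$ with $U_{n:k}\in B$.

The event $\{K=k\}$ depends only on $U_{n:k},\dots,U_{n:n}$. Given this event, the variables $1-U_{n:k-j}/U_{n:k}$, $1\le j<k$, are therefore the order statistics of $k-1$ independent uniforms. Apply \eqref{eq:Doob} to them and also to the full sample. Outside a further event of probability at most $2/\tau$,
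\[
U_{n:K}-U_{n:K-j}\le\frac{\tau j}K\,U_{n:K}\le\frac{\tau^2j}n,\qquad1\le j\le K .
\]
Let $i$ be the index with $U_i=U_{n:K}$. For $0<h\le U_i$, the number $j=M_i(h)\ge1$ satisfies $h\le U_{n:K}-U_{n:K-j}$. Hence $2+nh\le(2+\tau^2)M_i(h)$, and \eqref{eq:wB} gives $\rho_i\ge L/(2+\tau^2)$. With $\tau=L^{1/4}$,
\[
P\Big(R_n\ge\frac L{2+\sqrt L}\Big)\ge1-e^{-L/2}-2L^{-1/4}.
\]
Letting $L\to\infty$ proves (iii). The stated equivalence follows from (ii) and (iii).
\end{proof}

\setcounter{section}{6}\setcounter{equation}{0}
\section*{Appendix B: Classical Results Used}

\emph{Daniels' theorem} \citep{Dan}. For every $n$, the variable $\min_knU_{n:k}/k$ is uniform on $(0,1)$.

\emph{Khinchine's theorem} \citep[Section V.9]{Fel}. A positive random variable has a decreasing density on $(0,\infty)$ if and only if it is distributed as $UV$, with $V>0$ independent of $U$. The law of $V$ is unique.

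\emph{The FKG inequality} \citep{FKG}. Let $\nu$ be a positive function on a finite distributive lattice, with $\nu(x\vee y)\nu(x\wedge y)\ge\nu(x)\nu(y)$ for all $x,y$. If $\phi$ and $\psi$ are both decreasing, then
\[
\Big(\sum\nu\phi\psi\Big)\Big(\sum\nu\Big)\ge\Big(\sum\nu\phi\Big)\Big(\sum\nu\psi\Big).
\]

\emph{A maximal inequality.} Let $V_1<\dots<V_{k-1}$ be the order statistics of $k-1$ independent uniforms, and let $V_k=1$. The spacings are exchangeable, so $kV_j/j$ is a reverse martingale in $j$ with mean one. Doob's inequality gives
\begin{equation}\label{eq:Doob}
P\big(\max_{j\le k}kV_j/j\ge\tau\big)\le1/\tau,\qquad\tau>0 .
\end{equation}

\end{document}
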